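# A SHORT PROOF OF THE SEMI-LOCAL CONVERGENCE OF THE BRENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the semi-local convergence theorem of Wang and Huang for the Brent method. The Jacobian is assumed to be invertible at the starting point and Lipschitz continuous on a convex domain containing the difference points, and the initial residual and the difference steps are assumed to be small. We show that the displacement to each inner iterate is the minimum-norm solution of a linear system whose rows are close to those of the Jacobian. One lemma and an induction on nested balls then give convergence under a single inequality, which follows from the hypotheses of Wang and Huang.

## 1. Introduction

Consider the system of nonlinear equations

$$F(x)=0,\qquad F=(f_1,\dots,f_n)^T:D\subset R^n\to R^n. \tag{1.1}$$

Given $x=x^{(k)}$ and a difference step $h=h_k\ne0$, the Brent method [1] computes $x^{(k+1)}$ as follows. We suppress the index $k$ within an iteration.

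Step 1. Set $y_1=x$ and $j=1$, and take an orthogonal matrix $Q_1$. The usual choices are $I$ and the last matrix of the preceding iteration, but any choice is allowed here.

Step 2. Form the vector $\bar a_j$ whose first $j-1$ components are zero and whose other components are

$$(\bar a_j)_i=\frac{f_j(y_j+hQ_je_i)-f_j(y_j)}{h},\qquad j\le i\le n. \tag{1.2}$$

Choose an orthogonal matrix $U_j=\operatorname{diag}(I_{j-1},\bar U_j)$ with $\bar a_j^TU_j=\sigma_je_j^T$, and set $Q_{j+1}=Q_jU_j$.

Step 3. With $q_j=Q_{j+1}e_j$, set

$$y_{j+1}=y_j-\sigma_j^{-1}f_j(y_j)\,q_j. \tag{1.3}$$

Step 4. Repeat Steps 2 and 3 for $j=2,\dots,n$, and set $x^{(k+1)}=y_{n+1}$.

Brent [1] introduced this orthogonal counterpart of Brown's method [2] and proved its local convergence. Wang and Huang [10, Theorem 3.1] proved a semi-local theorem, in which the existence of a solution is part of the conclusion. They write the iteration as a Newton step plus an error term, and their proof uses twelve lemmas and an auxiliary theorem. It bounds the inner steps one after another, which produces constants exponential in $n$. We know of no other proof of their theorem.

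The purpose of this paper is to prove that theorem more simply. The method never computes the first $j-1$ coordinates of the $j$-th approximate gradient, so we are free to choose them in the analysis. We choose them to reproduce the change of $f_j$ between $x$ and $y_j$ exactly. The error term then disappears, and a single matrix estimate controls the pivots $\sigma_j$, all the inner iterates, and the new residual (Lemma 2.1). This gives convergence under one inequality (Theorem 3.1). The theorem of Wang and Huang follows for every $n$, with its constants unchanged (Theorem 3.2). Like their proof, ours needs the difference points in (1.2) to lie in the domain where $F'$ is Lipschitz continuous.

Several ingredients are known. The description of the inner steps as successive linearizations appears in Gay [4] and in Moré and Cosnard [7]. For linear systems, the minimum-norm property is familiar from H. Y. Huang's method [5] and the ABS methods, whose nonlinear versions are surveyed in [3]. Our matrix $G_n$ is a modification of the matrix $A_k$ of [10], and it uses mean value points that also occur in the error estimate (2.22) there. Perturbation arguments for the pivots are used in [1, 10]. The outer induction is Kantorovich's majorant argument [6], as extended to Newton-like methods by Rheinboldt [9], arranged in the manner of Pták [8]. No result of these papers is assumed in the proofs.

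## 2. A Secant Form of the Brent Method

Vectors carry the Euclidean norm and matrices the Frobenius norm. The closed ball with centre $x$ and radius $s$ is denoted by $S(x,s)$. We use two assumptions.

**(A)** $F$ is continuously differentiable on an open convex set $D_0\subset D$, and for some $L>0$,

$$\|F'(x)-F'(y)\|\le L\|x-y\|,\qquad x,y\in D_0.$$

The starting point $x^{(0)}$ lies in $D_0$, and $F'(x^{(0)})$ is invertible.

**(B)** Whenever the method reaches a point $y_j$ in the ball under consideration, the difference points $y_j+hQ_je_i$, $j\le i\le n$, lie in $D_0$.

Assumption (B) holds on $S(x,s)$ if $S(x,s+|h|)\subset D_0$. In [10], the requirement that the difference points lie in $D_0$ is stated in Lemma 2.4 and used tacitly afterwards. It cannot be omitted (see Remark 3.2).

Write

$$\beta_0=\|F'(x^{(0)})^{-1}\|,\qquad \eta_k=\|F(x^{(k)})\|,\qquad \nu=\sqrt{n(n-1)},\qquad E(s,h)=L(\nu s+n|h|).$$

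**Lemma 2.1.** *Suppose that* (A) *holds, that* (B) *holds on a ball $S(x,s)\subset D_0$, and that for some $m>0$,*

$$m+E(s,h)\le\beta_0^{-1}-L\|x-x^{(0)}\|,\qquad \|F(x)\|\le ms. \tag{2.1}$$

*Then, in the iteration starting from $x$, all $\sigma_j$ are nonzero, $|\sigma_1|\ge m$, the points $y_1,\dots,y_{n+1}$ lie in $S(x,s)$, and*

$$\|F(y_{n+1})\|\le\tfrac12Ls^2+E(s,h)\,s. \tag{2.2}$$

*Proof.* We use induction on $j$. Suppose that $j\le n$ and that $y_1,\dots,y_j$ are defined and lie in $S(x,s)$, as is the case for $j=1$. By Step 2, the vectors $q_1,\dots,q_j$ are orthonormal, $Q_je_i=q_i$ for $i<j$, and $Q_j\bar a_j=\sigma_jq_j$.

By the mean value theorem, there is a point $\xi_j$ on the segment $[x,y_j]$ with $f_j(y_j)-f_j(x)=\nabla f_j(\xi_j)^T(y_j-x)$. Define

$$g_j=\sum_{i<j}\big(\nabla f_j(\xi_j)^Tq_i\big)q_i+\sigma_jq_j. \tag{2.3}$$

Let $G_j$ be the $j\times n$ matrix with rows $g_1^T,\dots,g_j^T$, the earlier rows having been defined at the earlier stages.

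*The pivot is nonzero.* The coordinate $g_j^TQ_je_i$ equals $\nabla f_j(\xi_j)^TQ_je_i$ for $i<j$, and equals the quotient (1.2) for $i\ge j$. By the mean value theorem, in both cases it has the form $\nabla f_j(z)^TQ_je_i$ for some $z\in D_0$ with $\|z-x\|\le\|y_j-x\|+|h|$. Hence

$$\|g_j-\nabla f_j(x)\|\le\sqrt n\,L\big(\|y_j-x\|+|h|\big).$$

The corresponding bounds hold for the earlier rows, and $y_1=x$. By Minkowski's inequality, $G_j$ therefore differs from the first $j$ rows of $F'(x)$ by at most

$$\sqrt n\,L\big(\sqrt{n-1}\,s+\sqrt n\,|h|\big)=E(s,h)$$

in norm. Since $\|F'(x^{(0)})^Tv\|\ge\beta_0^{-1}\|v\|$ for all $v\in R^n$, we obtain from (2.1)

$$\|G_j^Tc\|\ge\big(\beta_0^{-1}-L\|x-x^{(0)}\|-E(s,h)\big)\|c\|\ge m\|c\|,\qquad c\in R^j. \tag{2.4}$$

Thus $g_1,\dots,g_j$ are linearly independent. By (2.3), they form a basis of $\operatorname{span}\{q_1,\dots,q_j\}$, and $\sigma_j\neq0$. So $y_{j+1}$ is defined. For $j=1$, (2.4) also gives $|\sigma_1|=\|g_1\|\ge m$.

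*The new point lies in the ball.* Each step $y_{l+1}-y_l$ is a multiple of $q_l$. Hence (2.3) and (1.3) give, for $i\le j$,

$$g_i^T(y_i-x)=f_i(y_i)-f_i(x),\qquad g_i^T(y_{i+1}-y_i)=-f_i(y_i),\qquad g_i^T(y_{j+1}-y_{i+1})=0.$$

Adding these equations, we find that $d=y_{j+1}-x$ satisfies

$$G_jd=-\big(f_1(x),\dots,f_j(x)\big)^T. \tag{2.5}$$

Moreover, $d\in\operatorname{span}\{q_1,\dots,q_j\}$, so $d=G_j^Tc$ for some $c\in R^j$. By (2.5), (2.1) and (2.4),

$$\|d\|^2=c^TG_jd\le\|c\|\,\|F(x)\|\le ms\|c\|\le s\|d\|.$$

Therefore $y_{j+1}\in S(x,s)$, and the induction is complete.

*The residual.* For $j=n$, equation (2.5) reads $F(x)+G_nd=0$. Consequently,

$$F(y_{n+1})=\big[F(x+d)-F(x)-F'(x)d\big]+\big(F'(x)-G_n\big)d.$$

The two terms have norms at most $\frac12Ls^2$ and $E(s,h)s$, respectively. This proves (2.2). ∎

## 3. Semi-Local Convergence

**Theorem 3.1.** *Suppose that* (A) *holds, and put $r=2\beta_0\eta_0$. Suppose that $S(x^{(0)},r)\subset D_0$, that* (B) *holds on this ball, that $0<|h_k|\le\delta$ for all $k$, and that*

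$$\beta_0\big(Lr+4E(r,\delta)\big)\le1. \tag{3.1}$$

*Then the Brent method is well defined, all its inner and outer iterates lie in $S(x^{(0)},r)$, and $x^{(k)}$ converges to a solution $x^*$ of* (1.1), *with*

$$\|x^{(k)}-x^*\|\le2^{-k}r.$$

*There is no other solution $z\in D_0$ with $\beta_0L\|z-x^{(0)}\|<1$.*

*Proof.* Put

$$\omega=\tfrac14(\beta_0^{-1}-Lr),\qquad \varphi(\rho)=\tfrac12L\rho^2+2\omega\rho.$$

Then $\varphi(r)=\eta_0$, and (3.1) gives $\omega\ge E(r,\delta)>0$. Starting from $\rho_0=r$, we construct radii $\rho_k\ge0$ such that

$$S(x^{(k)},\rho_k)\subset S(x^{(0)},r),\qquad \eta_k\le\varphi(\rho_k). \tag{3.2}$$

Suppose that (3.2) holds for some $k$. Set

$$m=L\rho_k+3\omega,\qquad s=\varphi(\rho_k)/m.$$

Then $\rho_k/2\le s\le\rho_k\le r$, so that $E(s,h_k)\le\omega$. Also,

$$\beta_0^{-1}-L\|x^{(k)}-x^{(0)}\|\ge\beta_0^{-1}-L(r-\rho_k)=m+\omega.$$

Thus Lemma 2.1 applies at $x^{(k)}$. It shows that $x^{(k+1)}$ and the inner iterates are defined and lie in $S(x^{(k)},s)$, and that

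$$\eta_{k+1}\le\omega s+\tfrac12Ls^2=\varphi(\rho_k)-(L\rho_k+2\omega)s+\tfrac12Ls^2=\varphi(\rho_k-s).$$

Take $\rho_{k+1}=\rho_k-s\le\rho_k/2$. Then $S(x^{(k+1)},\rho_{k+1})\subset S(x^{(k)},\rho_k)$, and (3.2) holds for $k+1$.

These nested closed balls have a common point $x^*$, and $\|x^{(k)}-x^*\|\le\rho_k\le2^{-k}r$. Since $\eta_k\le\varphi(\rho_k)\to0$, we have $F(x^*)=0$.

Finally, let $z\in D_0$ and $t=\max\{r,\|z-x^{(0)}\|\}$. On the segment $[x^*,z]$, the Jacobian differs from $F'(x^{(0)})$ by at most $Lt$. Hence

$$\|F(z)\|\ge(\beta_0^{-1}-Lt)\|z-x^*\|. \tag{3.3}$$

As $\beta_0Lr<1$, this proves the uniqueness assertion. ∎

To state the theorem of Wang and Huang, we recall their constants. Let $\varepsilon,\delta,r_0,r_1$ be positive numbers with

$$S(x^{(0)},r_0)\subset D_0,\qquad \sqrt n\,\beta_0Lr_0<1,\qquad r_1<\min\{r_0,\varepsilon\}.$$

Let $C_2$ be an upper bound for $\|F'\|$ on $S(x^{(0)},r_0)$, and put

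$$\alpha=\frac{\beta_0}{1-\sqrt n\,\beta_0Lr_0},\qquad C_1=\frac{1-n^2L\beta_0(n^{(n-1)/2}\delta+\varepsilon)}{n\beta_0},\qquad K=\Big(1+\frac{C_2}{C_1}\Big)^{n-1}-1,$$

$$\Gamma=K\eta_0+C_2\delta,\qquad \gamma=\frac{n^{3/2}\alpha L\Gamma}{C_2},\qquad C_5=\max\Big\{\frac{\alpha}{1-\gamma},1\Big\},$$

$$C_4=\frac{C_5n^{3/2}\alpha L}{C_2}+\frac{n^{1/2}LK}{C_2^2},\qquad C_7=\max\{4C_2,1\}.$$

**Theorem 3.2** (Wang and Huang [10, Theorem 3.1]). *Suppose that* (A) *holds, that* (B) *holds on $S(x^{(0)},r_1)$, that $0<|h_k|<\delta$ for all $k$, and that*

$$\beta_0L\|x^{(1)}-x^{(0)}\|\le\tau<\tfrac12, \tag{3.4}$$

$$n^2L\beta_0\big(n^{(n-1)/2}\delta+\varepsilon\big)<1, \tag{3.5}$$

$$\eta_0\le\min\Big\{\frac{(\varepsilon-r_1)C_2}{K},\ \frac{\tau r_1}{\beta_0+1-2\tau},\ \frac{4\bar\gamma-1}{2L(\alpha+1)^2}\Big\},\qquad \tfrac14<\bar\gamma<1, \tag{3.6}$$

$$C_7C_4\Gamma<1-2\tau. \tag{3.7}$$

*(For $n=1$, the first entry of the minimum is read as $+\infty$.) Then the Brent iterates $x^{(k)}$ stay in $S(x^{(0)},r_1)$ and converge to a solution of* (1.1), *which is the only solution in that ball.*

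*Proof.* We verify (3.1). The middle entry of (3.6) gives $r=2\beta_0\eta_0\le2\tau r_1$, and (3.5) gives $\beta_0Lr_1<1$. Hence

$$r<r_1,\qquad \beta_0Lr\le2\tau. \tag{3.8}$$

By (3.5), $0<C_1\le1/(n\beta_0)$, so Bernoulli's inequality yields $K/C_2\ge n(n-1)\beta_0$. Since $\alpha\ge\beta_0$ and $n^2(n-1)\ge2\nu$,

$$\gamma\ge n\beta_0L\big(n(n-1)\beta_0\eta_0+\delta\big)\ge\beta_0E(r,\delta). \tag{3.9}$$

Next, $C_4\Gamma\ge C_5\gamma$, so (3.7) gives $C_7C_5\gamma<1-2\tau$. As $C_5,C_7\ge1$, we have $\gamma<1$. It follows that $C_5\ge\beta_0$, and so $C_7C_5\ge4C_2\beta_0\ge4$. Therefore $4\gamma<1-2\tau$. Together with (3.8) and (3.9), this gives

$$\beta_0\big(Lr+4E(r,\delta)\big)\le2\tau+4\gamma<1.$$

Theorem 3.1 now applies. Since $r<r_1<1/(\beta_0L)$, it yields all the assertions. ∎

**Remark 3.1.** The proof uses (3.4) only through $0\le\tau<\frac12$, and it does not use the first or third entry of (3.6). Since $1+4\nu\le4n$, condition (3.1) holds whenever

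$$4n\beta_0L(2\beta_0\eta_0+\delta)\le1.$$

Thus Theorem 3.1 allows both $\beta_0^2L\eta_0$ and $\beta_0L\delta$ to be of order $1/n$, whereas (3.5) forces $\beta_0L\delta<n^{-(n+3)/2}$.

**Remark 3.2.** Theorem 3.2 fails without a condition such as (B), because (A) says nothing about $F$ outside $D_0$. Take $n=1$, $D=R$ and $D_0=(-1,1)$, with $F(x)=x-\frac1{100}$ on $D_0$ and $F(2)=\frac1{100}$. Let $x^{(0)}=0$ and $h_k=2$. All the other hypotheses hold with $L=\frac1{100}$, $C_2=1$, $\delta=3$, $r_0=\varepsilon=\bar\gamma=\frac12$ and $r_1=\tau=\frac14$. However, $x^{(1)}=1\notin S(0,r_1)$.

## 4. The Step Length and the Rate of Convergence

Lemma 2.1 also gives the quadratic convergence obtained in [10, Section 4]. Here the iteration is understood to stop if $\eta_k=0$.

**Theorem 4.1.** *Suppose that the assumptions of Theorem* 3.1 *or of Theorem* 3.2 *hold, and that $|h_k|\le M\eta_k$ for some constant $M$ and all $k\ge1$. Then there is a constant $C$ such that*

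$$\|x^{(k+1)}-x^*\|\le C\|x^{(k)}-x^*\|^2,\qquad k\ge1.$$

*Proof.* In the $k$-th step of the proof of Theorem 3.1, keep $m\ge3\omega$ and decrease $s$ to $\eta_k/m$. The hypotheses of Lemma 2.1 still hold, and (2.2) gives

$$\eta_{k+1}\le\frac{L}{3\omega}\Big(\frac{2\nu+1}{6\omega}+nM\Big)\eta_k^2.$$

By (3.3) and the mean value inequality,

$$4\omega\|x^{(k)}-x^*\|\le\eta_k\le\Big(\max_{S(x^{(0)},r)}\|F'\|\Big)\|x^{(k)}-x^*\|$$

for every $k$. The assertion follows. ∎

This covers the three step lengths considered in [10], provided, as there, that they respect the bound $\delta$. For Brent's choice $h_k=-f_1(x^{(k)})/\sigma_1^{(k-1)}$, Lemma 2.1 gives $|\sigma_1^{(k-1)}|\ge3\omega$, so $|h_k|\le\eta_k/(3\omega)$. When $f_1(x^{(k)})=0$, this step is replaced by the stopping tolerance, which is at most $\eta_k$ as long as the iteration continues. The choices $h_k=O(|f_j(x^{(k)})|)$ and $h_k=O(\eta_k)$ satisfy $|h_k|\le M\eta_k$ by definition.
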